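\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\du}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BKM}{\mathrm{BKM}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Reverse Data-Processing Inequality for Tomography of Quantum Gibbs States}
\author{Claude}
\date{Autonomous unpublished manuscript}

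\begin{document}

\maketitle

\begin{abstract}
Maximum-likelihood (ML) quantum state tomography often sees a state only through single-qubit Pauli measurements.
For general $n$-qubit states, such measurements can shrink the relative entropy by a factor $3^{-n}$.
We prove that only a constant factor is lost between Gibbs states of Hamiltonians whose terms act on at most $q$ qubits and whose total interaction strength at each qubit, inverse temperature included, is at most $J$.
The same holds for the logarithm of the fidelity.
The constant depends only on $q$ and $J$; we assume no lattice structure, sparsity, decay of correlations, or high temperature.
The proof combines a dimension-free quantitative Peierls-Bogoliubov inequality with a reverse Golden-Thompson inequality.
It follows that ML estimation over a fine net of any $k$-dimensional linear family of such Hamiltonians has squared error $O ( k \log ( 2 n N ) / N )$ from $N$ shots, both in the trace norm and in a weighted Euclidean norm of the coefficients.
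This holds for every $N \geq 1$.
The guarantees are statistical, not computational.
\end{abstract}

\section{Introduction} \label{sec_intro}

\subsection{Problem Formulation}

Consider $n$ qubits, and let $d = 2^n$.
A \emph{(Pauli) string} $P$ is a tensor product of $n$ matrices from $\{ I, \mathsf{X}, \mathsf{Y}, \mathsf{Z} \}$.
Its \emph{support} is the set of qubits carrying a non-identity factor, and its \emph{weight} $| P |$ is the size of the support.
Every matrix has a unique expansion $H = \sum_P h_P P$.
We define its \emph{degree} and \emph{width} by
\[
\deg ( H ) := \max \{ | P | : h_P \neq 0 \}, \qquad w ( H ) := \max_i \sum_{P : \, i \in \supp P} | h_P | .
\]
The Gibbs state of a Hamiltonian (a Hermitian matrix) $H$ is $\rho_H := e^{-H} / \tr e^{-H}$.
We study the set
\[
\mathcal{D}_{q, J} := \{ \rho_H : H = H^\dagger, \ \deg ( H ) \leq q, \ w ( H ) \leq J \} .
\]
The inverse temperature is absorbed into $H$, so any fixed positive temperature is allowed.
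Examples include finite-range models on lattices and expanders, summable long-range interactions, and mean-field models with two-body couplings of order $1 / n$.

In the \emph{random Pauli measurement}, each qubit is measured in the eigenbasis of $\mathsf{X}$, $\mathsf{Y}$, or $\mathsf{Z}$, chosen uniformly and independently.
The record $x$ of bases and outcomes, called a \emph{shot}, has distribution
\[
p_\rho ( x ) := \tr ( M_x \rho ), \qquad M_x := 3^{-n} u_x u_x^\dagger ,
\]
where $u_x$ is the corresponding product of unit eigenvectors.
Given independent shots $x_1, \ldots, x_N$ from an unknown state $\rho^\star$, ML tomography minimizes
\begin{equation}
f ( \rho ) := - \frac{1}{N} \sum_{i = 1}^N \log \tr ( M_{x_i} \rho ) . \label{eq_f}
\end{equation}
The expectation of $f ( \rho ) - f ( \rho^\star )$ is the classical relative entropy $D ( p_{\rho^\star}, p_\rho )$.
By the data-processing inequality, it is at most the quantum relative entropy $D ( \rho^\star, \rho )$.
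We aim to reverse this inequality on $\mathcal{D}_{q, J}$, with a constant independent of $n$.

\subsection{Motivation}

Li and Cevher \cite{LC17} minimized \eqref{eq_f} for Pauli data by the exponentiated gradient method, which works in the geometry of the quantum relative entropy.
They pointed out that $f$ violates the usual smoothness conditions and is not globally strongly convex.
Their analysis is built instead on the log-partition function
\begin{equation}
\varphi ( \alpha ) := \log \tr \exp \left[ \log \rho - \alpha V \right] , \label{eq_phi}
\end{equation}
and on a strict form of the Peierls-Bogoliubov inequality: $\varphi'' > 0$ unless $V$ is a multiple of the identity.
This raises two quantitative questions.
How large is $\varphi''$?
And how well does the loss $f$ control the quantum relative entropy?

Without restrictions on the states, the second question has a discouraging answer.
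For $\rho = ( I + \mathsf{Z}^{\otimes n} / 2 ) / d$ and $\rho' = I / d$, only one of the $3^n$ measurement settings is informative, and
\[
D ( p_\rho, p_{\rho'} ) = 3^{-n} D ( \rho, \rho' ) .
\]
Both are Gibbs states of bounded width, so a bound on the degree is needed.
A bound on the width is needed as well.
If $n = 1$ and $\rho'$ tends to a pure state that is not a Pauli eigenstate, then $D ( I / 2, \rho' )$ diverges, while $D ( p_{I / 2}, p_{\rho'} )$ stays bounded.

We show that these two bounds suffice.
There are three obstacles.
First, $\mathcal{D}_{q, J}$ contains states with long-range order, so one cannot rely on decay of correlations.
Second, a Hamiltonian may have order $n^q$ terms, and it then cannot be split into pieces supported on boundedly many qubits with bounded overlap.
Third, a lower bound on $\varphi''$ controls $\tr \exp [ \log \rho - \alpha V ]$, whereas the tails of a measurement of $V$ are governed by $\tr [ \rho e^{- \alpha V} ]$.
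The Golden-Thompson inequality compares these in the wrong direction.

\subsection{Our Contribution}

We write $P \subseteq R$ if the string $R$ agrees with $P$ on the support of $P$.

\begin{definition}
Let $\cP$ be a set of non-identity strings of weight at most $q$.
For $P \in \cP$, let $m_P$ be the number of $R \in \cP$ with $P \subseteq R$.
For $V = \sum_{P \in \cP} v_P P$, set
\[
\norm{ V }_{\cP}^2 := \sum_{P \in \cP} \frac{ | v_P |^2 }{ m_P } .
\]
\end{definition}

\begin{remark}
If $\cP$ consists of all strings of weight exactly $q$, this is the Euclidean norm of the coefficients.
If each qubit belongs to at most $g$ strings of $\cP$, it is within a factor $\sqrt{g}$ of the Euclidean norm.
\end{remark}

Let $F ( \rho, \rho' ) := \norm{ \sqrt{\rho} \sqrt{\rho'} }_{\tr}$ and $F ( p, p' ) := \sum_x \sqrt{ p ( x ) p' ( x ) }$ be the quantum and classical fidelities.
Section \ref{sec_proof} is devoted to the following theorem.

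\begin{theorem} \label{thm_main}
For every $q$ and $J$, there is a constant $c = c ( q, J ) > 0$ with the following property.
Let $H$ and $H'$ be Hamiltonians on any number of qubits, each of degree at most $q$ and width at most $J$.
Write $\rho = \rho_H$ and $\rho' = \rho_{H'}$.
Then:
\begin{enumerate}
\item $c \, D ( \rho, \rho' ) \leq D ( p_\rho, p_{\rho'} ) \leq D ( \rho, \rho' )$.
\item $F ( \rho, \rho' ) \leq F ( p_\rho, p_{\rho'} ) \leq F ( \rho, \rho' )^c$.
\item If $H - H'$ lies in the span of $\cP$, then $F ( p_\rho, p_{\rho'} ) \leq \exp ( - c \norm{ H - H' }_{\cP}^2 )$.
\end{enumerate}
\end{theorem}

Relative entropy and log-fidelity are additive over copies.
Thus, by either measure, $N / c$ random Pauli shots separate two states in $\mathcal{D}_{q, J}$ at least as well as any entangled measurement on $N$ copies, even one designed for that pair.

Statement 3 is a large-deviation bound for a single shot.
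It is strong enough to survive a union bound over exponentially many hypotheses.
In Section \ref{sec_ML}, we use this to bound the error of ML estimation over an arbitrary finite subset of $\mathcal{D}_{q, J}$, for any sample size.

The first question above is answered by Theorem \ref{thm_PB}.
For $\rho \in \mathcal{D}_{q, J}$ and every Hermitian $V$ of bounded degree, however many terms it has, $\varphi'' ( 0 )$ is comparable to the ordinary variance of $V$ and dominates a Sobolev seminorm of $V$.

We have not optimized $c$, and the value given by the proof is very small: an induction on the degree loses an exponential at each step.
Models of unbounded width, such as the Sherrington-Kirkpatrick model, are not covered.

\subsection{Notations}

We write $\norm{ \cdot }$ for the operator norm and $\norm{ \cdot }_{\tr}$ for the trace norm.
The relative entropy is $D ( \rho, \rho' ) = \tr [ \rho ( \log \rho - \log \rho' ) ]$.
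For $Z = \sum_P z_P P$, let $| Z |_1 := \sum_P | z_P |$, so that $\norm{ Z } \leq | Z |_1$.

A \emph{letter} is a string of weight one; $A$ and $A'$ always denote letters.
For $P \subseteq R$, the string $R \setminus P$ is obtained from $R$ by replacing the letters of $P$ with identities.

The word ``bounded,'' the symbol $\lesssim$, and the constants $C$ refer to bounds that depend only on $q$, $J$, and any degree or order of differentiation named in the statement.
They never depend on $n$.
A matrix is \emph{regular} if its degree and width are bounded.
A \emph{Schur array} is a non-negative array with bounded row sums and column sums.
By the Schur test, it defines a bounded operator on $\ell^2$.

\section{Proof of Theorem \ref{thm_main}} \label{sec_proof}

Section \ref{sec_prelim} develops a differential calculus for Pauli expansions.
Sections \ref{sec_PB} and \ref{sec_GT} prove the quantitative Peierls-Bogoliubov inequality and the reverse Golden-Thompson inequality.
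Section \ref{sec_T} constructs an estimator of $\log \rho - \log \rho'$ from one shot and bounds its moment generating function.
Section \ref{sec_main_proof} derives the three statements from that bound.

\subsection{Preliminaries} \label{sec_prelim}

For a string $P$ with letters $A_1, \ldots, A_l$, define
\[
\partial_P Z := \sum_{R \supseteq P} z_R \, ( R \setminus P ), \qquad \ad_P Z := [ A_1, [ A_2, \ldots [ A_l, Z ] \ldots ] ] .
\]
The order of the letters is irrelevant, and $\partial_I = \ad_I$ is the identity map.
The map $\partial_P$ preserves Hermiticity and lowers the degree by at least $| P |$.
One has $\partial_P \partial_Q = \partial_{PQ}$ if the supports are disjoint, and $\partial_P \partial_Q = 0$ otherwise.

The next lemma turns multiplication on the right into multiplication on the left.

\begin{lemma} \label{lem_product}
For all matrices $Y$ and $Z$,
\begin{gather}
Z Y = \sum_P ( \ad_P Y ) \, \partial_P Z, \qquad [ Z, Y ] = \sum_{P \neq I} ( \ad_P Y ) \, \partial_P Z , \label{eq_product} \\
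\ad_P Y = \sum_{P' : \, \supp P' = \supp P} ( \ad_P P' ) \, \partial_{P'} Y . \label{eq_ad}
\end{gather}
The two factors in each summand of \eqref{eq_ad} commute, and $| \ad_P P' |_1 \leq 2^{| P |}$.
\end{lemma}

\begin{proof}
By linearity, let $Y$ and $Z$ be strings.
Expanding $Z Y = \bigotimes_i ( Y_i Z_i + [ Z_i, Y_i ] )$ gives \eqref{eq_product}.
Both sides of \eqref{eq_ad} vanish unless $\supp P \subseteq \supp Y$.
In that case, write $Y = P' ( Y \setminus P' )$, where $P'$ is the restriction of $Y$ to $\supp P$.
\end{proof}

For a density matrix $\sigma$, let $\ip{ Y, Z }_\sigma := \tr ( \sigma Y^\dagger Z )$, with associated seminorm $\norm{ \cdot }_\sigma$.
Then $\norm{ Y Z }_\sigma \leq \norm{ Y } \norm{ Z }_\sigma$.
Define
\begin{align*}
\Gamma ( Z ) & := \sum_{P \neq I} ( \partial_P Z )^\dagger \partial_P Z , & \cN_\sigma ( Z )^2 & := \tr [ \sigma \Gamma ( Z ) ] , \\
\cG_\sigma ( Z )^2 & := \sum_A \norm{ [ A, Z ] }_\sigma^2 , & \cS_\sigma ( Z )^2 & := \norm{ Z }_\sigma^2 + \cN_\sigma ( Z )^2 .
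\end{align*}
The seminorm $\cG_\sigma$ measures the first derivatives of $Z$, and $\cN_\sigma$ measures all derivatives of positive order.
We drop the subscript when the state is clear.

\begin{lemma} \label{lem_norms}
Let $\sigma$ be any density matrix, and let $Y$ and $Z$ have bounded degree.
\begin{enumerate}
\item[(a)] $\sum_A \norm{ \partial_A Z }_\sigma^2 \lesssim \cG ( Z )^2 \lesssim \cN ( Z )^2$.
\item[(b)] $\sum_{P \neq I} [ \cS ( \partial_P Z )^2 + \cS ( \ad_P Z )^2 ] \lesssim \cN ( Z )^2$.
\item[(c)] $\norm{ Z Y }_\sigma \lesssim | Y |_1 \, \cS ( Z )$.
\item[(d)] If $Y$ and $Z$ are Hermitian, then $| \tr ( \sigma [ Z, Y ] ) | \lesssim \cN ( Y ) \cN ( Z )$.
\item[(e)] If $V$ lies in the span of $\cP$, then $\norm{ V }_{\cP} \leq 2^q \cN ( V )$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A, A', A''$ are the three letters on one qubit, then
\[
\tfrac{1}{2} A [ A, Z ] = A' \partial_{A'} Z + A'' \partial_{A''} Z .
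\]
The three equations of this form can be solved for $A \partial_A Z$, $A' \partial_{A'} Z$, and $A'' \partial_{A''} Z$.
Both bounds follow, because left multiplication by a letter preserves $\norm{ \cdot }_\sigma$.

(b) By \eqref{eq_ad}, each of $\partial_Q \partial_P Z$ and $\partial_Q \ad_P Z$ is a sum of boundedly many terms $B \, \partial_R Z$, where $\norm{ B }$ is bounded and $\supp R = \supp P \cup \supp Q$.
Each $R$ with $| R | \leq \deg Z$ arises from boundedly many pairs $( P, Q )$.

(c) Use \eqref{eq_product} and $\sum_P | \ad_P Y |_1 \lesssim | Y |_1$.

(d) Lemma \ref{lem_product} gives
\begin{equation}
[ Z, Y ] = \sum_{P \neq I} \ \sum_{P' : \, \supp P' = \supp P} ( \partial_{P'} Y ) ( \ad_P P' ) ( \partial_P Z ) . \label{eq_bracket}
\end{equation}
Apply the Cauchy-Schwarz inequality.

(e) The identity $\sum_Q ( -1 )^{| Q |} Q \, \partial_Q Z = z_I I$ is immediate for strings, and hence holds for all $Z$.
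Taking $Z = \partial_P V$ gives $| v_P | \leq \sum_{R \supseteq P} \norm{ \partial_R V }_\sigma$.
At most $2^q m_P$ summands are non-zero, so $| v_P |^2 / m_P \leq 2^q \sum_{R \supseteq P} \norm{ \partial_R V }_\sigma^2$.
When we sum over $P$, each $R$ appears at most $2^q$ times.
\end{proof}

Call a family of matrices $Z_j = \sum_R z_{j, R} R$ \emph{tame} if the quantities
\[
\deg ( Z_j ), \qquad | Z_j |_1, \qquad \sum_j \ \sum_{R : \, i \in \supp R} | z_{j, R} |
\]
are bounded, uniformly in $j$ and in the qubit $i$.
For example, the letters form a tame family.

\begin{lemma} \label{lem_tame}
Let $Y$ and $Y'$ be regular and Hermitian, and let $( Z_j )$ be tame.
\begin{enumerate}
\item[(a)] For every $Z$, one has $| [ Y, Z ] |_1 \leq 2 w ( Y ) \deg ( Z ) | Z |_1$.
The families $( \partial_P Y )_{P \neq I}$, $( \ad_P Y )_{P \neq I}$, and $( [ Y, Z_j ] )_j$ are tame.
The matrices $[ Y, Y' ]$ and $\Gamma ( Y )$ are regular.
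\item[(b)] The numbers $| \ad_P Z_j |_1$, indexed by $j$ and $P \neq I$, form a Schur array.
\item[(c)] For every state, $\cG ( [ Y, Y' ] ) \lesssim \cN ( Y ) + \cN ( Y' )$ and $\cG ( \Gamma ( Y ) ) \lesssim \cN ( Y )$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a string $R$, both $\partial_P R$ and $\ad_P R$ vanish unless $\supp P \subseteq \supp R$.
This leaves at most $4^{| R |}$ choices of $P$.
Each result is a multiple, of modulus at most $2^{| R |}$, of a string supported within $\supp R$.
This gives the tameness of the first two families and the row sums in (b).
For the column sums, fix a qubit in $\supp P$; only strings containing that qubit contribute.

Next, $[ Q, R ]$ vanishes unless the two supports meet.
It is supported within their union, and $| [ Q, R ] |_1 \leq 2$.
This gives the bound on $| [ Y, Z ] |_1$.
To sum the coefficients involving a qubit $i$, first choose the string that contains $i$, then a qubit shared by the two strings, and then the other string.
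Each of these sums is bounded.
Hence $( [ Y, Z_j ] )_j$ is tame and $[ Y, Y' ]$ is regular.
The sum of the squares of a tame family is regular, directly from the definition, and this applies to $\Gamma ( Y )$.

For (c), let $( Z_j )$ and $( Z_j' )$ be tame.
The Leibniz rule and Lemma \ref{lem_norms}(c) give
\begin{equation}
\norm{ [ A, Z_j Z_j' ] }_\sigma \lesssim \left( | [ A, Z_j ] |_1 + | [ A, Z_j' ] |_1 \right) \left( \cS ( Z_j ) + \cS ( Z_j' ) \right) . \label{eq_leibniz}
\end{equation}
By (b), it follows that $\cG ( \sum_j Z_j Z_j' )^2 \lesssim \sum_j [ \cS ( Z_j )^2 + \cS ( Z_j' )^2 ]$.
Apply this to the expansion \eqref{eq_product} of $[ Y, Y' ]$ and to the definition of $\Gamma ( Y )$, and use Lemma \ref{lem_norms}(b).
\end{proof}

\subsection{A Dimension-Free Peierls-Bogoliubov Inequality} \label{sec_PB}

Throughout this sub-section, $H$ is any regular Hamiltonian, and all seminorms refer to $\rho = \rho_H$.
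Let $E_a$ be the eigenvalues of $H$, and $\lambda_a$ the corresponding eigenvalues of $\rho$.
In a common eigenbasis, the Bogoliubov-Kubo-Mori norm is
\[
\norm{ Z }_{\BKM}^2 := \sum_{a, b} \Lambda_{ab} | Z_{ab} |^2, \qquad \Lambda_{ab} := \int_0^1 \lambda_a^u \lambda_b^{1 - u} \, \du u .
\]
For Hermitian $V$, put $\bar{V} := V - \tr ( \rho V ) I$.
The variance of $V$ is $\Var ( V ) := \norm{ \bar{V} }_\rho^2$.
By Duhamel's formula, the function \eqref{eq_phi} satisfies $\varphi'' ( 0 ) = \norm{ \bar{V} }_{\BKM}^2$.

\begin{theorem} \label{thm_PB}
Let $\rho \in \mathcal{D}_{q, J}$, and let $V$ be Hermitian of degree at most $k$.
Then
\[
\cN_\rho ( V )^2 \lesssim \Var ( V ) \lesssim \varphi'' ( 0 ) \leq \Var ( V ) ,
\]
with constants depending only on $q$, $J$, and $k$.
\end{theorem}

\begin{remark}
With Lemma \ref{lem_norms}(e), this gives $\varphi'' ( 0 ) \gtrsim \norm{ V }_{\cP}^2$ for $V$ in the real span of $\cP$.
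The weights $1 / m_P$ cannot be dropped.
Take a diagonal product state with $\tr ( \rho \mathsf{Z}_i ) = 1 / 2$, and $V = \sum_{| S | = q} \prod_{i \in S} ( \mathsf{Z}_i - 1 / 2 )$.
Then $\varphi'' ( 0 )$ has order $n^q$, while the squared coefficients of weight $l$ sum to order $n^q \cdot n^{q - l}$.
\end{remark}

Let $\tau_z ( Y ) := e^{\iu z H} Y e^{- \iu z H}$ for $z \in \mathbb{C}$.
We begin with a Lieb-Robinson bound \cite{LR72} for iterated commutators.

\begin{lemma} \label{lem_LR}
Fix $k \geq 1$.
For real $t$, the array $\norm{ \ad_P ( \tau_t A - A ) }$, indexed by letters $A$ and strings $P$ with $1 \leq | P | \leq k$, has row and column sums at most $C | t | e^{C | t |}$.
Consequently, if $\deg Z \leq k$,
\begin{equation}
\Big( \sum_A \norm{ [ \tau_t A - A, Z ] }_\rho^2 \Big)^{1/2} \leq C | t | e^{C | t |} \cN ( Z ) . \label{eq_LR}
\end{equation}
\end{lemma}

\begin{proof}
Let $r_l ( t ) := \max_A \sum_{| P | = l} \norm{ \ad_P \tau_t A }$.
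Then $r_0 = 1$ and $r_l ( 0 ) \leq 4$.
We have $\tau_t A - A = \iu \int_0^t \tau_s ( [ H, A ] ) \, \du s$, where $[ H, A ]$ has degree at most $q$ and $| [ H, A ] |_1 \leq 2 J$.
Write each string of $[ H, A ]$ as a product of letters.
Since $\tau_s$ is multiplicative, the Leibniz rule gives
\begin{equation}
\sum_{| P | = l} \norm{ \ad_P ( \tau_t A - A ) } \leq 2 J \, \Big| \int_0^t \sum_{l_1 + \cdots + l_q = l} r_{l_1} ( s ) \cdots r_{l_q} ( s ) \, \du s \Big| . \label{eq_gronwall}
\end{equation}
For $l \geq 1$, the integrand is $q r_l$ plus a polynomial in $r_1, \ldots, r_{l - 1}$.
Induction on $l$ and Gr\"onwall's inequality yield $r_l ( t ) \leq C e^{C | t |}$.
Substituting this into \eqref{eq_gronwall} bounds the row sums.

For the column of $P$, choose a letter $A'$ of $P$ and use $\norm{ \ad_P Y } \leq 2^{k - 1} \norm{ [ A', Y ] }$.
If $A$ and $A'$ act on different qubits, then
\[
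\norm{ [ A', \tau_t A - A ] } = \norm{ [ A, \tau_{-t} A' - A' ] } ,
\]
and the sum of these terms is at most a row sum at time $- t$.
The remaining three letters contribute at most $4 J | t |$ each.
Finally, \eqref{eq_LR} follows from \eqref{eq_product} and the Schur test.
\end{proof}

\begin{proposition}[Reverse Poincar\'e Inequality] \label{prop_RP}
If $\deg Z \leq k$, then
\[
\cN ( Z ) \lesssim \cG ( Z ) \lesssim \norm{ Z }_\rho .
\]
\end{proposition}

\begin{proof}
We use induction on $k$; the case $k = 0$ is trivial.
Each $\partial_A Z$ has degree at most $k - 1$.
The induction hypothesis and Lemma \ref{lem_norms}(a) give
\[
\cN ( Z )^2 \leq \sum_A \cS ( \partial_A Z )^2 \lesssim \sum_A \norm{ \partial_A Z }_\rho^2 \lesssim \cG ( Z )^2 ,
\]
which is the first inequality.

The second is an integration by parts.
Let $\gamma$ be the centered Gaussian density of variance $\eta^2$.
Define
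\[
\tilde{A} := \int \gamma ( t ) \, \tau_t A \, \du t, \qquad \delta_A Y := [ \tilde{A}, Y ], \qquad W_A := [ A, Z ] .
\]
By \eqref{eq_LR} and the first inequality, we can fix $\eta > 0$, depending only on $q$, $J$, and $k$, such that $\sum_A \norm{ \delta_A Z - W_A }_\rho^2 \leq \cG ( Z )^2 / 4$.
Let $\delta_A^*$ be the adjoint of $\delta_A$ for $\ip{ \cdot, \cdot }_\rho$.
Then
\begin{equation}
\tfrac{1}{2} \cG ( Z )^2 \leq \Big| \sum_A \ip{ W_A, \delta_A Z }_\rho \Big| \leq \Big\Vert \sum_A \delta_A^* W_A \Big\Vert_\rho \norm{ Z }_\rho . \label{eq_ibp}
\end{equation}
It remains to show that the first factor on the right is $\lesssim \cG ( Z )$.
Its square equals
\begin{equation}
\sum_{A, A'} \ip{ W_A, [ \delta_A, \delta_{A'}^* ] W_{A'} }_\rho + \sum_{A, A'} \ip{ \delta_{A'} W_A, \delta_A W_{A'} }_\rho . \label{eq_skorokhod}
\end{equation}
By the Cauchy-Schwarz inequality, \eqref{eq_LR}, and Lemma \ref{lem_norms}(a,b), the second sum has modulus at most
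\[
\sum_{A, A'} \norm{ \delta_{A'} W_A }_\rho^2 \lesssim \sum_A \cN ( W_A )^2 \lesssim \cN ( Z )^2 \lesssim \cG ( Z )^2 .
\]

For the first sum, note that $\tau_{\iu} ( B ) = \rho B \rho^{-1}$.
Cyclicity of the trace gives $\delta_A^* Y = \tilde{A} Y - Y \tau_{\iu} ( \tilde{A} )$, and hence
\[
[ \delta_A, \delta_{A'}^* ] Y = [ \tilde{A}, \tilde{A}' ] Y + Y [ \tau_{\iu} \tilde{A}', \tilde{A} ] .
\]
Since $\norm{ Y B }_\rho \leq \norm{ Y }_\rho \norm{ \tau_{- \iu / 2} B }$, this map has norm at most
\begin{equation}
\norm{ [ \tilde{A}, \tilde{A}' ] } + \norm{ [ \tau_{\iu / 2} \tilde{A}', \tau_{- \iu / 2} \tilde{A} ] } . \label{eq_curvature}
\end{equation}
Shifting the contour gives $\tau_z \tilde{A} = \int \gamma ( t - z ) \tau_t A \, \du t$, and $| \gamma ( t \pm \iu / 2 ) | = e^{1 / ( 8 \eta^2 )} \gamma ( t )$.
Thus \eqref{eq_curvature} is at most a constant times
\[
\iint \gamma ( t ) \gamma ( t' ) \, \norm{ [ A', \tau_{t - t'} A ] } \, \du t \, \du t' .
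\]
By Lemma \ref{lem_LR}, these numbers form a Schur array.
The first sum in \eqref{eq_skorokhod} therefore has modulus $\lesssim \sum_A \norm{ W_A }_\rho^2 = \cG ( Z )^2$, and \eqref{eq_ibp} completes the induction.
\end{proof}

To pass from the variance to $\varphi''$, we control the map $L Z := [ H, Z ]$.

\begin{proposition} \label{prop_L}
If $Z$ is Hermitian with $\deg Z \leq k$, and $j \geq 1$, then
\[
\cN ( L^j Z ) + \norm{ L^j Z }_\rho \lesssim \cN ( Z ) .
\]
\end{proposition}

\begin{proof}
The logarithmic mean satisfies $\min ( \lambda_a, \lambda_b ) \leq \Lambda_{ab} \leq ( \lambda_a + \lambda_b ) / 2$ and $\lambda_a - \lambda_b = \Lambda_{ab} ( E_b - E_a )$.
In particular, $( \lambda_a + \lambda_b ) / 2 \leq \Lambda_{ab} ( 1 + | E_a - E_b | / 2 )$.
For Hermitian $Y$, it follows that
\begin{gather}
\norm{ Y }_{\BKM}^2 \leq \norm{ Y }_\rho^2 \leq \norm{ Y }_{\BKM}^2 + \tfrac{1}{2} \norm{ Y }_{\BKM} \norm{ L Y }_{\BKM} , \label{eq_FB} \\
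\norm{ L Y }_{\BKM}^2 = \tr ( \rho [ Y, L Y ] ) . \label{eq_double}
\end{gather}

We use induction on $k$, for all $j$ simultaneously; the case $k = 0$ is trivial.
As $L$ is a derivation,
\[
[ A, L^j Z ] = \sum_{l = 0}^j ( -1 )^l \binom{j}{l} L^{j - l} [ L^l A, Z ] .
\]
By \eqref{eq_product}, this is a linear combination, with bounded coefficients, of the sums
\[
\sum_{P \neq I} \big( L^{l'} \ad_P L^l A \big) \big( L^{l''} \partial_P Z \big), \qquad l + l' + l'' = j .
\]
By Lemma \ref{lem_tame}(a,b), the operator norms of the first factors form a Schur array in $( A, P )$.
By the induction hypothesis, $\norm{ L^{l''} \partial_P Z }_\rho \lesssim \cS ( \partial_P Z )$.
Lemma \ref{lem_norms}(b) now gives $\cG ( L^j Z ) \lesssim \cN ( Z )$.
As $L^j Z$ has bounded degree, Proposition \ref{prop_RP} yields $\cN ( L^j Z ) \lesssim \cN ( Z )$ for every $j$.

The matrices $( \iu L )^j Z$ are Hermitian.
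By \eqref{eq_double} and Lemma \ref{lem_norms}(d),
\[
\norm{ L^j Z }_{\BKM}^2 \lesssim \cN ( L^{j - 1} Z ) \, \cN ( L^j Z ) \lesssim \cN ( Z )^2 \quad \text{for every } j \geq 1 .
\]
Using this for $j$ and $j + 1$ in \eqref{eq_FB} bounds $\norm{ L^j Z }_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_PB}]
Proposition \ref{prop_RP} gives $\cN ( V ) = \cN ( \bar{V} ) \lesssim \norm{ \bar{V} }_\rho$.
Proposition \ref{prop_L} then gives $\norm{ L V }_{\BKM} \lesssim \norm{ \bar{V} }_\rho$.
Hence \eqref{eq_FB} implies $\norm{ \bar{V} }_{\BKM}^2 \leq \norm{ \bar{V} }_\rho^2 \lesssim \norm{ \bar{V} }_{\BKM} \norm{ \bar{V} }_\rho$.
\end{proof}

\subsection{A Reverse Golden-Thompson Inequality} \label{sec_GT}

The correction term below is kept as a matrix.
Replacing it by its operator norm would lose too much when $W$ has many terms per qubit.

\begin{proposition} \label{prop_GT}
Let $H$ and $W$ be regular and Hermitian.
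There are constants $\alpha_0, \kappa > 0$ such that, for $| \alpha | \leq \alpha_0$,
\[
\tr \left[ e^{-H} e^{- \alpha W} \right] \leq \tr \exp \left[ - H - \alpha W + \kappa \alpha^2 \big( \Gamma ( W ) + \Gamma ( \iu [ W, H ] ) \big) \right] .
\]
\end{proposition}

\begin{proof}
Put $X := \iu [ W, H ]$, which is regular and Hermitian.
Let $( Z_j )$ be the tame family of all $\partial_P W$ and $\partial_P X$ with $P \neq I$.
Let $G_0 := \sum_j Z_j^2 = \Gamma ( W ) + \Gamma ( X )$.

Write $Y ( s ) := e^{s W} Y e^{- s W}$.
If $Y$ has bounded degree, Lemma \ref{lem_tame}(a) bounds its $l$-fold commutator with $W$ by $C^l \, l! \, | Y |_1$.
Hence $\norm{ Y ( s ) } \leq 2 | Y |_1$ for $| s | \leq s_0$, where $s_0 > 0$ is a constant.

Fix a vector $u$.
By \eqref{eq_product},
\[
\frac{\du}{\du s} Z_j ( s ) u = \sum_{P \neq I} ( \ad_P Z_j ) ( s ) \, ( \partial_P W ) ( s ) u .
\]
Each $\partial_P W$ belongs to the family.
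Lemma \ref{lem_tame}(b) and Gr\"onwall's inequality therefore give
\[
\sum_j \norm{ Z_j ( s ) u }^2 \lesssim \sum_j \norm{ Z_j u }^2 = u^\dagger G_0 u, \qquad | s | \leq s_0 .
\]
Now conjugate the expansion \eqref{eq_bracket} of $[ W, X ]$ by $e^{s W}$, and use $Z_j ( s )^\dagger = Z_j ( - s )$.
The Cauchy-Schwarz inequality gives $| u^\dagger [ W, X ] ( s ) u | \lesssim u^\dagger G_0 u$.
The first derivative of $H ( s )$ at zero is anti-Hermitian, and its second derivative is $- \iu [ W, X ] ( s )$.
By Taylor's formula,
\begin{equation}
\tfrac{1}{2} \left[ H ( s ) + H ( s )^\dagger \right] \geq H - C s^2 G_0, \qquad | s | \leq s_0 . \label{eq_real_part}
\end{equation}

The matrix $U ( r ) := e^{- r \alpha W / 2} e^{- r H / 2}$ satisfies
\[
U' ( r ) = - \tfrac{1}{2} \left[ \alpha W + H ( - r \alpha / 2 ) \right] U ( r ), \qquad U ( 0 ) = I .
\]
Let $| \alpha | \leq s_0$ and $r \in [ 0, 1 ]$.
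By \eqref{eq_real_part}, the Hermitian part of the generator is at most $S := \frac{1}{2} ( - H - \alpha W + \kappa \alpha^2 G_0 )$, for a constant $\kappa$.
The norm of the $l$-th exterior power of $U ( r )$ thus grows at an exponential rate no greater than the sum of the $l$ largest eigenvalues of $S$.
In other words, the singular values of $U ( 1 )$ are weakly log-majorized by the eigenvalues of $e^S$.
The same is true of their squares, and weak log-majorization implies weak majorization \cite[Chapter II]{Bhatia97}.
Therefore $\tr [ U ( 1 )^\dagger U ( 1 ) ] \leq \tr e^{2 S}$, which is the claim.
\end{proof}

\subsection{Estimating the Log-Likelihood Ratio} \label{sec_T}

Let $\rho$ and $\rho'$ be as in Theorem \ref{thm_main}.
Adding multiples of the identity changes neither degree nor width.
We may therefore assume $H = - \log \rho$ and $H' = - \log \rho'$.
Put
\[
V := H' - H = \log \rho - \log \rho' .
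\]

We encode the choice of measurement bases in $2 n$ auxiliary qubits.
A matrix on the $3 n$ qubits whose expansion contains only $I$ and $\mathsf{Z}$ on the auxiliary qubits can be viewed as a function of $b \in \{ \pm 1 \}^{2 n}$, with values in $\mathbb{C}^{d \times d}$.
Let $\E_b$ denote the uniform average over $b$.

Assign three of the four values of $( b_{2 i - 1}, b_{2 i} )$ to the three letters on qubit $i$.
Let $\chi_A ( b )$ equal $4$ if this pair takes the value assigned to $A$, and $0$ otherwise.
Thus $\chi_A = ( 1 \pm b_{2 i - 1} ) ( 1 \pm b_{2 i} )$ and $\E_b \chi_A = 1$.
For a matrix $Z$ on the original qubits, define
\[
\hat{Z} := \sum_P z_P \Big( \prod_{A \subseteq P} \chi_A \Big) P .
\]
Then $\E_b \hat{V} = V$.
Moreover, $\hat{V}$ is regular: its degree is at most $3 q$, and its width is at most $2 \cdot 4^q J$.

Take one shot, and discard the result on each qubit independently with probability $1 / 4$.
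The surviving bases determine a uniformly distributed $b$.
All strings in $\hat{V} ( b )$ are products of measured letters, so the value $T$ of the observable $\hat{V} ( b )$ can be read from the shot.
This is a variant of the classical shadow estimator \cite{HKP20}.
If the measured state is $\sigma$, then
\begin{equation}
\E_\sigma T = \tr ( \sigma V ), \qquad \E_\sigma e^{- \alpha T} = \E_b \tr \big[ \sigma e^{- \alpha \hat{V} ( b )} \big] . \label{eq_T}
\end{equation}

Working on the $3 n$ qubits, define
\[
G_1 := \Gamma ( \hat{V} ) + \Gamma ( \iu [ \hat{V}, H ] ) + \Gamma ( \iu [ \hat{V}, H' ] ), \qquad G := \E_b G_1 .
\]
Both are positive semi-definite.
By Lemma \ref{lem_tame}(a), $G_1$ is regular.
So is $G$, since averaging only deletes strings.
The next lemma shows that $G$ accounts for both non-commutativity and the random choice of bases.

\begin{lemma} \label{lem_mgf}
There are constants $\alpha_1, C_1 > 0$ such that, for $| \alpha | \leq \alpha_1$ and $\sigma \in \{ \rho, \rho' \}$,
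\[
\E_\sigma e^{- \alpha T} \leq \tr \exp \left[ \log \sigma - \alpha V + C_1 \alpha^2 G \right] .
\]
\end{lemma}

\begin{proof}
By \eqref{eq_T} and Proposition \ref{prop_GT}, applied on $3 n$ qubits,
\begin{equation}
\E_\sigma e^{- \alpha T} \leq \E_b \tr \exp \big[ \log \sigma - \alpha \hat{V} + \kappa \alpha^2 G_1 \big] . \label{eq_start}
\end{equation}
We average over one sign at a time.
The tool is the following consequence of Lieb's concavity theorem \cite{Lieb73,Tropp12}: for Hermitian $K$ and $Y$,
\begin{equation}
\tfrac{1}{2} \left[ \tr e^{K + Y} + \tr e^{K - Y} \right] \leq \tr e^{K + Y^2 / 2} . \label{eq_Lieb}
\end{equation}

Write $G_1 = \sum_j Z_j^2$, where $( Z_j )$ is the tame family of all derivatives $\partial_P$, $P \neq I$, of the three matrices defining $G_1$.
Every $Z_j$ is a Hermitian-valued function of $b$.
For such a function $\Phi$, let $\nabla_l \Phi$ be the coefficient of $b_l$ in $\Phi$, which does not depend on $b_l$.
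If $A_l$ is the letter $\mathsf{X}$ on the $l$-th auxiliary qubit, then $4 ( \nabla_l \Phi )^2 = [ A_l, \Phi ]^\dagger [ A_l, \Phi ]$.
Define
\[
\Theta_l := ( \nabla_l \hat{V} )^2 + \sum_j | [ A_l, Z_j ] |_1 \left( Z_j^2 + \Gamma ( Z_j ) \right) .
\]
Each $\nabla_l \hat{V}$ is a member of the family.
So is each non-zero derivative of a member, and every member arises in this way boundedly many times.
By Lemma \ref{lem_tame}(b), any sum of distinct $\Theta_l$ therefore equals $\sum_j c_j Z_j^2$ with $0 \leq c_j \leq C$.

For $\beta > 0$ and $0 \leq l \leq 2 n$, set
\[
\Phi_l := - \alpha \hat{V} + \kappa \alpha^2 G_1 + \beta \sum_{l' > l} \Theta_{l'} .
\]
Apply \eqref{eq_leibniz} with $Z_j' = Z_j$, and then the Cauchy-Schwarz inequality with weights $| [ A_l, Z_j ] |_1$, whose sum over $j$ is bounded.
The resulting estimate holds in every state on the $3 n$ qubits, so it is a matrix inequality:
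\[
( \nabla_l \Phi_l )^2 \leq C_0 \left[ \alpha^2 + ( \kappa \alpha^2 + \beta )^2 \right] \Theta_l , \qquad 1 \leq l \leq 2 n .
\]
Here $C_0$ does not depend on $\alpha$ or $\beta$.
Take $\beta := C_0 \alpha^2$, and let $| \alpha |$ be so small that $\kappa \alpha^2 + \beta \leq | \alpha |$.
Then $( \nabla_l \Phi_l )^2 / 2 \leq \beta \Theta_l$.

Let $\E_l$ denote conditional expectation given $b_1, \ldots, b_l$.
We have
\[
\E_l \Phi_l = \E_{l - 1} \Phi_l + b_l Y_l, \qquad Y_l := \E_{l - 1} \nabla_l \Phi_l .
\]
Operator convexity of the square gives $Y_l^2 / 2 \leq \beta \, \E_{l - 1} \Theta_l$.
Also, $\Phi_l + \beta \Theta_l = \Phi_{l - 1}$.
By \eqref{eq_Lieb} and monotonicity of the trace exponential,
\[
\E_{l - 1} \tr \exp \left[ \log \sigma + \E_l \Phi_l \right] \leq \tr \exp \left[ \log \sigma + \E_{l - 1} \Phi_{l - 1} \right] .
\]
Iterating from $l = 2 n$ down to $l = 1$ bounds \eqref{eq_start} by $\tr \exp [ \log \sigma + \E_b \Phi_0 ]$.
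Finally, $\E_b \Phi_0 \leq - \alpha V + C_1 \alpha^2 G$.
\end{proof}

It remains to absorb $G$.
We do so by bending the segment from $H$ to $H'$ in the direction $- G$, keeping its end points fixed.
Define
\[
\varphi ( s, \varepsilon ) := \log \tr \exp \left[ - H - s V + \varepsilon s ( 1 - s ) G \right] .
\]
Then $\varphi ( 0, \varepsilon ) = \varphi ( 1, \varepsilon ) = 0$, and $\varphi ( \cdot, 0 )$ is the function \eqref{eq_phi}.

\begin{proposition} \label{prop_bent}
There is a constant $\varepsilon_0 > 0$ such that $s \mapsto \varphi ( s, \varepsilon_0 )$ is convex on $[ 0, 1 ]$.
\end{proposition}

\begin{proof}
Fix $s, \varepsilon \in [ 0, 1 ]$, and put $K := H + s V - \varepsilon s ( 1 - s ) G$.
This Hamiltonian is regular, uniformly in $s$ and $\varepsilon$.
No constant below depends on either parameter.
All seminorms refer to $\sigma := \rho_K \otimes I / 4^n$, the Gibbs state of $K$ on the $3 n$ qubits.
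Set
\[
\nu := \cN ( V ), \qquad \mu^2 := \tr ( \rho_K G ) = \cN ( \hat{V} )^2 + \cN ( [ \hat{V}, H ] )^2 + \cN ( [ \hat{V}, H' ] )^2 .
\]

\emph{Step 1: $\cN ( \hat{V} ) \lesssim \nu$.}
Let $\xi_Q := \prod_{A \subseteq Q} ( \chi_A - 1 )$.
If $Z$ acts on the original qubits and $\deg Z \leq q$, then $\hat{Z} = \sum_Q \xi_Q \, Q \, \partial_Q Z$.
The functions $\xi_Q$ occurring here are bounded, and those with different supports are orthogonal under $\E_b$.
Hence $\norm{ \hat{Z} }_\sigma \lesssim \cS ( Z )$.

Let $R \neq I$ be a string on the $3 n$ qubits.
Let $S$ be the set of $i$ such that $R$ acts on qubit $i$ or on one of its two auxiliary qubits.
Then
\[
\partial_R \hat{V} = \sum_{P : \, \supp P = S} ( \partial_R \hat{P} ) \, \widehat{ \partial_P V } .
\]
Only sets with $| S | \leq q$ contribute, and each corresponds to boundedly many $R$ and $P$.
Thus $\cN ( \hat{V} )^2 \lesssim \sum_{P \neq I} \cS ( \partial_P V )^2 \lesssim \nu^2$, by Lemma \ref{lem_norms}(b).

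\emph{Step 2: $\cN ( G ) \lesssim \mu$.}
The average $\E_b$ contracts $\norm{ \cdot }_\sigma$ and commutes with $[ A, \cdot \, ]$ for letters on the original qubits.
The auxiliary letters commute with $G$.
Proposition \ref{prop_RP} and Lemma \ref{lem_tame}(c) therefore give
\[
\cN ( G ) \lesssim \cG ( G ) \leq \cG ( G_1 ) \lesssim \mu .
\]

\emph{Step 3: $\mu \lesssim \nu$ for small $\varepsilon$.}
Both $H$ and $H'$ have the form $K + t V + \varepsilon s ( 1 - s ) G$ with $| t | \leq 1$.
Proposition \ref{prop_L}, applied to $K$, gives $\cN ( [ \hat{V}, K ] ) \lesssim \cN ( \hat{V} ) \lesssim \nu$.
Proposition \ref{prop_RP} and Lemma \ref{lem_tame}(c) give
\[
\cN ( [ \hat{V}, V ] ) \lesssim \nu, \qquad \cN ( [ \hat{V}, G ] ) \lesssim \nu + \mu .
\]
Therefore $\mu \lesssim \nu + \varepsilon \mu$.
The claim follows once $\varepsilon$ is below a constant.

\emph{Step 4.}
Let $V_s := V - \varepsilon ( 1 - 2 s ) G$.
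With the BKM norm and the centering taken in $\rho_K$, the chain rule gives
\[
\frac{\partial^2 \varphi}{\partial s^2} ( s, \varepsilon ) = \norm{ \bar{V}_s }_{\BKM}^2 - 2 \varepsilon \mu^2 .
\]
By Steps 2 and 3, $\cN ( V_s ) \geq \nu - C \varepsilon \nu \geq \nu / 2$ for small $\varepsilon$.
By Theorem \ref{thm_PB}, the right-hand side is at least $( C^{-1} - C \varepsilon ) \nu^2$.
This is non-negative when $\varepsilon$ is a sufficiently small constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}} \label{sec_main_proof}

Define
\[
\Delta := - \varphi ( 1 / 2, 0 ) = - \log \tr \exp \left[ \tfrac{1}{2} \log \rho + \tfrac{1}{2} \log \rho' \right] .
\]
By the Peierls-Bogoliubov inequality, $\varphi ( s, 0 )$ is convex in $s$, and $\varphi ( s, \varepsilon )$ is convex in $\varepsilon$.
In particular, $\Delta \geq 0$.
Proposition \ref{prop_bent} gives $\varphi ( s, \varepsilon_0 ) \leq 0$ on $[ 0, 1 ]$.
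For $\alpha \in ( 0, 1 / 2 ]$ and $s \in \{ \alpha, 1 - \alpha \}$, it follows that
\[
\varphi ( s, \varepsilon_0 / 2 ) \leq \tfrac{1}{2} \varphi ( s, 0 ) \leq - \alpha \Delta .
\]
Fix $\alpha := \min \{ 1 / 2, \alpha_1, \varepsilon_0 / ( 4 C_1 ) \}$, which depends only on $q$ and $J$.
Then $C_1 \alpha^2 \leq ( \varepsilon_0 / 2 ) \alpha ( 1 - \alpha )$.
Since $G \geq 0$ and $\log \rho' + \alpha V = - H - ( 1 - \alpha ) V$, Lemma \ref{lem_mgf} gives
\begin{equation}
\E_\rho e^{- \alpha T} \leq e^{- \alpha \Delta}, \qquad \E_{\rho'} e^{\alpha T} \leq e^{- \alpha \Delta} . \label{eq_master}
\end{equation}

The variable $T$ depends on the shot and on the independent coins used for discarding.
Appending these coins to the shot changes neither $D ( p_\rho, p_{\rho'} )$ nor $F ( p_\rho, p_{\rho'} )$.

\paragraph{Proof of Statement 1}

The upper bound is the data-processing inequality.
For the lower bound, \eqref{eq_T} gives $\E_\rho T = D ( \rho, \rho' )$.
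By the Gibbs variational principle and \eqref{eq_master},
\[
D ( p_\rho, p_{\rho'} ) \geq \alpha \E_\rho T - \log \E_{\rho'} e^{\alpha T} \geq \alpha D ( \rho, \rho' ) .
\]

\paragraph{Proof of Statement 2}

The lower bound is the monotonicity of fidelity under measurements.
By the Cauchy-Schwarz inequality and \eqref{eq_master},
\begin{equation}
F ( p_\rho, p_{\rho'} ) \leq \big( \E_\rho e^{- \alpha T} \big)^{1/2} \big( \E_{\rho'} e^{\alpha T} \big)^{1/2} \leq e^{- \alpha \Delta} . \label{eq_affinity}
\end{equation}
The Golden-Thompson inequality gives $e^{- \Delta} \leq \tr ( \sqrt{\rho} \sqrt{\rho'} ) \leq F ( \rho, \rho' )$, and the upper bound follows.

\paragraph{Proof of Statement 3}

Let $V_0$ be the traceless part of $V$, which is the difference $H' - H$ before normalization.
For $s \in [ 0, 1 ]$, the Hamiltonian $H + s V$ has degree at most $q$ and width at most $J$.
Theorem \ref{thm_PB} and Lemma \ref{lem_norms}(e) give $\partial_s^2 \varphi ( s, 0 ) \gtrsim \norm{ V_0 }_{\cP}^2$.
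Hence $\Delta \gtrsim \norm{ V_0 }_{\cP}^2$, and \eqref{eq_affinity} proves the statement.
Taking the smallest of the constants obtained completes the proof. \qed

\section{Application: ML Quantum State Tomography} \label{sec_ML}

Theorem \ref{thm_main} concerns one fixed measurement, so a single data set serves to compare all pairs of hypotheses.
The classical argument for sieve ML estimators (see, e.g., \cite{WS95}) then applies.

\begin{theorem} \label{thm_ML}
Let $\delta \in ( 0, 1 )$ and $N \geq 1$.
Let $H^\star$ and all members of a finite set $\cH$ be Hamiltonians of width at most $J$ in the real span of $\cP$.
Assume that $\norm{ H_0 - H^\star } \leq \delta / \sqrt{N}$ for some $H_0 \in \cH$.
Given $N$ independent shots from $\rho_{H^\star}$, let $H_{\mathrm{ML}}$ minimize $f ( \rho_H )$ over $H \in \cH$.
With probability at least $1 - \delta$,
\[
\norm{ \rho_{H_{\mathrm{ML}}} - \rho_{H^\star} }_{\tr}^2 + \norm{ H_{\mathrm{ML}} - H^\star }_{\cP}^2 \leq C ( q, J ) \, \frac{ \log ( 2 | \cH | / \delta ) }{ N } .
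\]
\end{theorem}

\begin{proof}
Write $p_H$ for $p_{\rho_H}$, and $\eta := \delta / \sqrt{N}$.
Consider \eqref{eq_phi} with $\rho = \rho_{H^\star}$ and $V = H_0 - H^\star$.
Since $\varphi'' \leq \norm{ V }^2$,
\[
D ( \rho_{H^\star}, \rho_{H_0} ) = \varphi ( 1 ) - \varphi ( 0 ) - \varphi' ( 0 ) \leq \eta^2 / 2 .
\]
By Pinsker's inequality, $\norm{ \rho_{H^\star} - \rho_{H_0} }_{\tr} \leq \eta$.
Likewise, the laws of $N$ shots from these two states are within $\delta / 2$ in total variation.
Also, $\norm{ V }_{\cP}^2 \leq \tr ( V^2 ) / d \leq \eta^2$.

Suppose first that the shots are drawn from $p_{H_0}$.
Markov's inequality, applied to the square root of the likelihood ratio, gives
\[
\mathbb{P} \left\{ f ( \rho_H ) \leq f ( \rho_{H_0} ) \right\} \leq F ( p_H, p_{H_0} )^N .
\]
Take a union bound over those $H \in \cH$ for which the right-hand side is at most $\delta / ( 2 | \cH | )$.
With probability at least $1 - \delta / 2$,
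\[
- \log F ( p_{H_{\mathrm{ML}}}, p_{H_0} ) \leq N^{-1} \log ( 2 | \cH | / \delta ) .
\]
Under $p_{H^\star}$, the same event has probability at least $1 - \delta$.

On this event, Statement 3 of Theorem \ref{thm_main} bounds $\norm{ H_{\mathrm{ML}} - H_0 }_{\cP}^2$.
Statement 2 bounds $\norm{ \rho_{H_{\mathrm{ML}}} - \rho_{H_0} }_{\tr}^2$, through the Fuchs-van de Graaf inequality $\norm{ \rho - \rho' }_{\tr}^2 \leq 4 [ 1 - F ( \rho, \rho' )^2 ] \leq - 8 \log F ( \rho, \rho' )$.
The triangle inequality and $\eta^2 \leq 1 / N$ finish the proof.
\end{proof}

We give three examples, with $q$ and $J$ fixed.
\begin{enumerate}
\item \emph{Linear families.}
Suppose that $H^\star$ lies in a known $k$-dimensional subspace of the span of $\cP$.
A traceless Hamiltonian of width at most $J$ has norm at most $n J$.
A volume argument thus provides a suitable $\cH$ with at most $( 1 + 2 n J \sqrt{N} / \delta )^k$ elements.
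The squared error is $O ( k \log ( 2 n N / \delta ) / N )$.
For the coefficients, only the logarithm can be improved in general: $k / N$ is already the minimax order for the classical product model $\sum_{i \leq k} h_i \mathsf{Z}_i$.

\item \emph{Unknown interactions.}
Let $\cP$ consist of all strings of weight $q$, and suppose that $H^\star$ has at most $s$ terms, in unknown positions.
The candidates lie in at most $( 3 n )^{q s}$ subspaces of dimension at most $s$.
The squared Euclidean error is $O ( s \log ( 2 n N / \delta ) / N )$.
No bound on the number of terms per qubit is needed.

\item \emph{A single shot.}
Consider a translation-invariant, finite-range model on a periodic lattice, with a fixed number of unknown couplings.
Each coupling multiplies its own set of order $n$ strings.
The first example, with $N = 1$, recovers every coupling to within $O ( \sqrt{ \log ( 2 n / \delta ) / n } )$.
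This uses one measurement of each qubit, and it holds uniformly across phase transitions.
\end{enumerate}

Minimizing $f$ over $\cH$ may take exponential time, and we make no claim of computational efficiency.

\section{A Historical Remark}

The strict Peierls-Bogoliubov inequality in \cite{LC17} is qualitative.
Anshu, Arunachalam, Kuwahara, and Soleimanifar \cite{AAKS21} bounded $\varphi''$ from below for lattice Hamiltonians, with a constant inversely proportional to the number of terms.
Haah, Kothari, and Tang \cite{HKT22} obtained a size-independent constant at high temperature, with boundedly many terms per qubit.
Size-independent bounds at arbitrary temperature appeared recently for spin chains \cite{Chains26} and for local spin Hamiltonians \cite{Volume26}.
We claim no novelty for strong convexity in those settings.
Proposition \ref{prop_bent} needs the state-dependent form in Theorem \ref{thm_PB}, for directions with arbitrarily many terms per qubit.

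On lattices, Hamiltonian coefficients can be learned efficiently at any temperature, using entangling measurements on local regions \cite{CAN25,Yang26}.
Those results concern the $\ell_\infty$-error and depend far better on the temperature than ours.
Bluhm et al.\ \cite{Bluhm26} learn few-body Gibbs states to trace distance $\epsilon$ from $\tilde{O} ( \mathrm{poly} ( n ) / \epsilon^4 )$ copies at fixed temperature, assuming bounded coefficients instead of bounded width.
For classical Ising models, Chatterjee \cite{Chatterjee07} estimated the temperature from one sample.
Dagan, Daskalakis, Dikkala, and Kandiros \cite{DDDK21} proved metric-entropy bounds for Ising models of bounded width, and Theorem \ref{thm_ML} is a quantum counterpart of their result.

Several of our tools are borrowed.
Commutators with single-qubit Pauli matrices and Gaussian time averages are central in \cite{CAN25}, which builds on work on quantum Gibbs samplers \cite{CKG23}.
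The decomposition \eqref{eq_skorokhod} imitates the Skorokhod isometry of Malliavin calculus.
The inequality \eqref{eq_FB} is a weak form of the Falk-Bruch inequality \cite{FB69}, which is also used in \cite{Volume26}.
The last step in Proposition \ref{prop_GT} is a time-dependent version of Bernstein's trace inequality \cite{Bernstein88}, and the iterated use of \eqref{eq_Lieb} follows Tropp \cite{Tropp12}.
We are not aware of an earlier dimension-free reversal of the data-processing inequality for a product measurement on Gibbs states at arbitrary temperature.

\end{document}
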